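# Latent Cardinality of Causal Generative Models for Continuous Treatments with Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Gaussian processes rest on a density theorem: finitely many latent states suffice to approximate a confounded model with continuous treatment and outcome. The theorem does not say how many. We determine the worst-case number, up to a polylogarithmic factor, for every convex class of continuous $[0,1]$-valued response functions that contains zero and a positive function. The treatment has a density on a cube and there are no covariates. Errors are Wasserstein distances, conditional on the treatment for observations and uniform over interventions. The answer is given by a packing parameter of the class, which for straight lines is governed by the point–line minimal distance problem. For the confounded random-coefficient model $Y=A+BX$ with scalar treatment, $\epsilon^{-4/3+o(1)}$ states are necessary in the worst case and always sufficient. Without confounding, $O(1/\epsilon)$ suffice. For scalar treatment and Hölder smoothness $1<s\le2$, the sharp exponent is $(4s+2)/(3s+1)$. Even responses in the unit ball of the radial basis kernel can require $\epsilon^{-2+2/(n+2)+o(1)}$ states in dimension $n$.

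## 1 Introduction

Finite latent representations are a basic tool of partial identification. When the observed variables are discrete, the unobserved confounder can be replaced by finitely many response types without loss (Balke and Pearl, 1997; Rosset et al., 2018; Zhang et al., 2022). Zhang, Chen and Bareinboim (2026) carried this idea to continuous domains. They showed that *causal generative models* (CGMs), which attach one continuous response function to each of $d$ latent states, are dense among causal models. Their Causal Gaussian Process is a prior over CGMs.

A user of this method must choose $d$, and the density theorem gives no rate. The observational distribution alone can be matched to accuracy $\epsilon$ with $O(1/\epsilon)$ states. So can all the interventional distributions together. The difficulty is to match both with the same states.

**Example 1.** Let $U=(S,T)$ be uniform on $[0,1]^2$. Set $X\gets S$ and $Y\gets T\max\{0,1-|X-S|/\epsilon\}$. At every treatment the observed outcome is uniform on $[0,1]$, while under any intervention the outcome is almost always zero.

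Informally, a CGM needs about $1/\epsilon$ states with values spread over $[0,1]$ to explain the observations at $x$. These states keep their weights under $\mathrm{do}(x)$. If each weighs $1/d$, they cause an interventional error of order $1/(\epsilon d)$. This suggests $d\gtrsim\epsilon^{-2}$. ∎

The example uses sharp spikes, so one might expect the conflict to vanish for smooth responses. We show that it persists even for straight lines.

Earlier work does not settle the question. Chen et al. (2026) prove a related density theorem by quantizing entire response functions. Tan et al. (2024) bound the approximation error of neural causal models, and Bonhomme et al. (2022) study discretized heterogeneity in panel data. Quantizing the intercept and slope of a line takes order $\epsilon^{-2}$ states, which turns out to be wasteful. In the other direction, small confounders are known to constrain causal effects in discrete models (Zjawin et al., 2021; Jiang et al., 2023). We know of no published lower bound for the continuous problem studied here.

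Our geometric tools come from the minimal distance problem. It asks how far $N$ points in a square, each lying on its own line, can stay from all the other lines. Cohen, Pohoata and Zakharov (2025) proved the upper bound $N^{-2/3+o(1)}$. Pohoata (2026), building on Hunter et al. (2026), matched it using number fields. We use the first result and adapt the second construction.

This paper makes two contributions. (1) We characterize the worst-case latent cardinality of a response class, up to a polylogarithmic factor, by a packing parameter that involves no probability. (2) We find the exponent of this parameter for scalar treatments with linear responses or with smoothness $1<s\le2$. We also prove lower bounds in every dimension, for every $s>1$ and for the radial basis kernel. Proofs of the theorems are in Appendix A.

## 2 Approximating Confounded Models With Finitely Many States

We write $\mathbb X=[0,1]^n$ for the treatment domain and $W_1$ for the 1-Wasserstein distance.

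**Structural Causal Models.** A model sets $X\gets f_X(U)$ and $Y\gets f_Y(X,U)$. Its *response function* is the random function $h=f_Y(\cdot,U)$, so that $Y=h(X)$ and $Y_x=h(x)$. The dependence between $X$ and $h$ is arbitrary. Let $\pi_x$ be the law of $Y$ given $X=x$, and let $\nu_x$ be the law of $Y_x$.

A *response class* $\mathcal H$ is a convex Borel set of continuous functions $\mathbb X\to[0,1]$ that contains $0$ and some function $\omega$ with $\omega_0=\min\omega>0$. Let $\mathscr M(\mathcal H)$ be the set of models in which $h\in\mathcal H$ and $X$ has a density.

**Causal Generative Models.** A CGM draws $\widehat U\in\{1,\dots,d\}$ with probabilities $p_u$, draws $\widehat X$ from an arbitrary law given $\widehat U$, and sets
$$\widehat Y\gets g_{\widehat U}(\widehat X)+\sigma_{\widehat U}N .$$
Each $g_u:\mathbb X\to\mathbb R$ is continuous and need not lie in $\mathcal H$. The variable $N$ is an independent standard normal. The definition of Zhang et al. (2026) is the noise-free case $\sigma_u=0$. Our lower bounds allow any $\sigma_u\ge0$, and our upper bounds use noise-free models. We write $\widehat\nu_x$ for the interventional law of the CGM.

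**Latent Cardinality Problem.** The *interventional error* of a CGM is $\sup_xW_1(\nu_x,\widehat\nu_x)$. Its *observational error* is the optimal cost of transporting $(X,Y)$ to $(\widehat X,\widehat Y)$, where a pair costs $\min\{1,|Y-\widehat Y|\}$ if $X=\widehat X$ and $1$ otherwise.

Let $d_{\mathcal H}(\epsilon,\eta)$ be the least $d$ such that every model in $\mathscr M(\mathcal H)$ has a CGM with at most $d$ states, observational error at most $\epsilon$, and interventional error at most $\eta$.

This criterion is stronger than that of Zhang et al. (2026), who compare observational laws through bounded continuous test functions and compare mean effects in $L_1$. If the first comparison is read as weak convergence, a single state suffices. Indeed, approximate $P(X,Y)$ by finitely many points with distinct treatments, and pass through them a continuous function that equals $\mathbb E[Y_x]$ outside a set of small volume.

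Conditioning on the treatment rules out this device, and so does a bound on slopes. Suppose a noise-free CGM has $\Lambda$-Lipschitz responses, $\Lambda\ge1$, and its joint law is within $\epsilon$ of $P(X,Y)$ in $W_1$, for the metric $|x-x'|+|y-y'|$. Replacing $\widehat X$ by $X$ in an optimal coupling leaves $\widehat\nu_x$ unchanged and gives observational error at most $\Lambda\epsilon$. Our lower bounds therefore cover that setting too.

Each target is cheap on its own. For observations, $\lceil1/\epsilon\rceil$ constant functions suffice. For interventions, let $Q_x$ be the quantile function of $\nu_x$ and put
$$q_j(x)=d\int_{(j-1)/d}^{j/d}Q_x(t)\,dt,\qquad j=1,\dots,d. \tag{1}$$
The map $x\mapsto\nu_x$ is $W_1$-continuous by bounded convergence, so each $q_j$ is continuous. The uniform law on $q_1(x),\dots,q_d(x)$ is within $1/d$ of $\nu_x$. Without confounding we have $\pi_x=\nu_x$, so these functions meet both targets with $d=O(1/\epsilon+1/\eta)$.

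## 3 Separated Arrays and Latent Cardinality

The obstruction in Example 1 is that outcomes observed at one treatment are avoided by the units that chose other treatments. The next definition isolates this pattern.

**Definition 3.1 (Separated Array).** Let $0<w\le1$. A *$(K,G,w)$-array* in $\mathcal H$ consists of treatments $x_1,\dots,x_K$ and functions $h_{k,i}\in\mathcal H$, for $k\le K$ and $i\le G$, such that
$$|h_{k,i}(x_k)-h_{k',i'}(x_k)|\ge w\qquad\text{whenever }(k',i')\ne(k,i).$$
Taking the supremum over all arrays in $\mathcal H$, define
$$\Phi_{\mathcal H}(\eta)=\sup\frac{Gw^2}{\eta+w/K}.$$

Every array has $G\le2/w$, so $\Phi_{\mathcal H}(\eta)\le2/\eta$. Arrays are finite and highly regular, but up to logarithms they account for the whole cost of confounding.

**Theorem 3.2.** *For every response class $\mathcal H$ and all $\epsilon,\eta\in(0,1/2]$,*
$$c\left(\frac1\eta+\frac{\Phi_{\mathcal H}(\eta)}\epsilon\right)\le d_{\mathcal H}(\epsilon,\eta)\le C\log^4(1/\epsilon)\left(\frac1\eta+\frac{\Phi_{\mathcal H}(\eta)}\epsilon\right).$$
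*Here $C$ is absolute and $c>0$ depends only on $\omega_0$.*

The lower bound makes the reasoning of Example 1 rigorous for any array and any state weights. For the upper bound, we place states near the observed outcomes and pay for them with interventional mass taken from nearby. If too little mass is nearby too often, random sampling produces a large array.

**Example 2.** If $\mathcal H$ consists of the constant functions, then $KG\le2/w$. Hence $\Phi_{\mathcal H}\le2$, and confounding carries no polynomial cost.

If $\mathcal H$ contains all continuous functions into $[0,1]$, it has $(K,1,1)$-arrays for every $K$. Hence $\Phi_{\mathcal H}(\eta)\asymp1/\eta$. For unrestricted continuous responses, the optimal number of states is therefore $1/(\epsilon\eta)$, up to logarithms. ∎

## 4 Latent Cardinality for Smooth Response Functions

We consider three response classes, each restricted to functions with values in $[0,1]$.

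- $\mathcal A_n$ consists of the affine functions.
- $\mathcal H^s_n$, for $s>1$, is the Hölder ball. With $r=\lceil s\rceil-1$, all partial derivatives of orders $1,\dots,r$ are bounded by $1$, and those of order $r$ are $(s-r)$-Hölder with constant $1$.
- $\mathcal R_n$ is the unit ball of the reproducing kernel Hilbert space of $\exp(-|x-x'|^2/2\lambda^2)$, for a fixed $\lambda>0$.

Constants in this section may depend on $n$, $s$, $\lambda$ and $\tau$.

### 4.1 Linear and Hölder Responses

**Theorem 4.1.** *For every $n\ge1$, $\tau>0$ and $\eta\in(0,1/2]$, we have $\Phi_{\mathcal H}(\eta)\gtrsim\eta^{-\gamma+\tau}$, where*
$$\gamma=\frac n{n+2}\ \text{ for }\mathcal A_n\text{ and }\mathcal R_n,\qquad\gamma=\frac{n(s+1)}{n(s+1)+2s}\ \text{ for }\mathcal H^s_n .$$

**Theorem 4.2.** *Let $n=1$, $\tau>0$ and $\eta\in(0,1/2]$. For $\mathcal A_1$, and for $\mathcal H^s_1$ with $1<s\le2$, we have $\Phi_{\mathcal H}(\eta)\lesssim\eta^{-\gamma-\tau}$ with the same $\gamma$. For $\mathcal R_1$, and for $\mathcal H^s_1$ with $s>2$, we have $\Phi_{\mathcal H}(\eta)\lesssim\eta^{-3/7-\tau}$.*

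Table 1 combines these results with Theorem 3.2.

| Response functions | Lower exponent | Upper exponent |
|---|---|---|
| Linear, $n=1$ | $4/3$ | $4/3$ |
| Hölder, $1<s\le2$, $n=1$ | $\frac{4s+2}{3s+1}$ | $\frac{4s+2}{3s+1}$ |
| Hölder, $s>2$, $n=1$ | $\frac{4s+2}{3s+1}$ | $10/7$ |
| Radial basis ball, $n=1$ | $4/3$ | $10/7$ |
| Linear or radial basis ball, any $n$ | $2-\frac2{n+2}$ | $2$ |
| All continuous functions, any $n$ | $2$ | $2$ |

*Table 1: Bounds on $\log d_{\mathcal H}(\epsilon,\epsilon)/\log(1/\epsilon)$ as $\epsilon\to0$. Without confounding, the exponent is at most $1$ in every row.*

### 4.2 Consequences for Causal Gaussian Processes

Every draw from a Causal Gaussian Process truncated at $d$ states is a CGM. So for each $d$ there is a linear model with scalar treatment for which every draw has observational or interventional error at least $d^{-3/4-o(1)}$. No choice of hyperparameters, sample size or inference method avoids this. The same holds for a model whose true responses lie in the unit ball of the radial basis kernel. As the treatment dimension grows, the exponent for linear models approaches that for arbitrary continuous responses.

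A polynomial gap also remains if interventions are averaged over $dx$, as in Zhang et al. (2026). With $\int W_1(\nu_x,\widehat\nu_x)\,dx$ as the interventional error, linear models with scalar treatment can still require $\epsilon^{-5/4+o(1)}$ states (Remark A.7).

## 5 Conclusions

The number of latent states needed for a response class is determined, up to logarithms, by its separated arrays. This gives the sharp exponent $4/3$ for linear responses to a scalar treatment, and shows that even analytic responses carry a polynomial cost of confounding.

We have not determined the exact exponent for $s>2$, for the radial basis ball, or for the smooth classes with $n\ge2$. Our upper bound uses arbitrary treatment distributions and rapidly varying response functions, so it does not show that a Gaussian process prior attains the rate. Our lower bounds concern interventional distributions rather than their means alone, and do not cover non-Gaussian outcome noise.

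## A Proofs

Propositions A.1 and A.2 give the lower bound of Theorem 3.2, and Propositions A.3–A.5 give the upper bound. We then construct and bound arrays in the smooth classes.

**From Arrays to Hard Models.** We first show that Gaussian noise cannot help to fit a separated set of outcomes.

**Proposition A.1.** *Let $\Delta=128\epsilon/\omega_0$. Suppose $Y\in F_X$, where each $F_x$ is an $\omega_0\Delta$-separated set. Suppose a coupling with a CGM satisfies $P(\widehat X=X,\ |Y-\widehat Y|\le4\epsilon)\ge1/2$. Then the event*
$$E=\{\sigma_{\widehat U}\le\Delta,\ |Y-g_{\widehat U}(X)|\le3\Delta\}$$
*has probability at least $1/4$.*

*Proof.* Put $\rho=\omega_0\Delta=128\epsilon$. The sum of a unimodal density $f$ over a $\rho$-separated set is at most $2\max f+1/\rho$. For a normal density with standard deviation above $\Delta\ge\rho$, this is at most $2/\rho$. Hence
$$P\big(\sigma_{\widehat U}>\Delta,\ \operatorname{dist}(\widehat Y,F_{\widehat X})\le4\epsilon\big)\le8\epsilon\cdot2/\rho=1/8 .$$
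Also $P(|N|>2)\le1/8$. Removing these two events from the event in the hypothesis leaves a subset of $E$. ∎

Below we also use that an interval of length $6\Delta$ contains at most $7/\omega_0$ points of $F_x$.

**Proposition A.2.** *Suppose $\mathcal H$ contains a $(K,G,w)$-array and $\Delta=128\epsilon/\omega_0\le w/64$. Then there is a model in $\mathscr M(\mathcal H)$ for which every $d$-state CGM with observational error at most $\epsilon$ satisfies*
$$d\ge\frac{c\,\omega_0^2\,Gw^2}{\epsilon\,(\bar\eta+w/K)},\qquad\bar\eta=\mathbb E\,W_1(\nu_X,\widehat\nu_X),$$
*where $c>0$ is absolute.*

*Proof.* By continuity, there are disjoint sets $B_k$ of positive volume near the points $x_k$ such that $|h_{k,i}-h_{k',i'}|\ge3w/4$ on $B_k$ for all $(k',i')\ne(k,i)$. Draw $(k,i)$ uniformly and draw $X$ uniformly from $B_k$. Independently, draw $T$ uniformly from $\Delta\mathbb Z\cap[0,w/8]$. Set $h=h_{k,i}/2+T\omega$, which lies in $\mathcal H$ by convexity.

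For $x\in B_k$, the law $\pi_x$ is uniform on an $\omega_0\Delta$-separated set of at least $Gw/(8\Delta)$ points. Define the 1-Lipschitz function
$$\varphi_x(y)=\Big(\frac w4-\min_i\big|y-\tfrac12h_{k,i}(x)\big|\Big)_+ .$$
Then $\varphi_X(Y)\ge w/8$. A unit with first index $k'\ne k$ has $\varphi_x(h(x))=0$, because $3w/8-w/8=w/4$. Hence $\int\varphi_x\,d\nu_x\le w/(4K)$.

Let $S_u$ be the set of $x\in\bigcup_kB_k$ with $\mathbb E\,\varphi_x(g_u(x)+\sigma_uN)\ge w/16$. Testing $\widehat\nu_x$ against $\varphi_x$ and averaging over $X$ gives
$$\frac w{16}\sum_up_u\,P(X\in S_u)\le\bar\eta+\frac w{4K}. \tag{2}$$

Take an observational coupling of cost at most $2\epsilon$, and extend it to include $\widehat U$ and $N$. Markov's inequality and Proposition A.1 give $P(E)\ge1/4$. Put $r_u=P(E,\ \widehat U=u)$, so that $r_u\le p_u$. On this event $X\in S_u$, since $w/8-3\Delta-\Delta\ge w/16$. Therefore
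$$r_u\le P\big(X\in S_u,\ |Y-g_u(X)|\le3\Delta\big)\le P(X\in S_u)\,\frac7{\omega_0}\cdot\frac{8\Delta}{Gw}.$$
Multiplying the two bounds on $r_u$ and applying Cauchy–Schwarz,
$$\sum_up_u\,P(X\in S_u)\ge\frac{\omega_0Gw}{56\Delta}\sum_ur_u^2\ge\frac{\omega_0Gw}{56\Delta}\cdot\frac1{16d}.$$
Substituting into (2) proves the claim. ∎

**From Isolated Outcomes to Arrays.** A *cell* is an interval of the dyadic partition of $[0,1]$ at some level. For a cell $I$, let $I^*=\{y:\operatorname{dist}(y,I)<|I|\}$. The next proof uses random subsampling, as in Corollary 1.3 of Cohen et al. (2025).

**Proposition A.3.** *Fix a model in $\mathscr M(\mathcal H)$, numbers $p,\kappa>0$ and an integer $g\ge1$. Let $P(X\in A)=\beta>0$. Suppose that for each $x\in A$, at least $g$ cells $I$ of width $w$ satisfy $\pi_x(I)\ge p$ and $\nu_x(I^*)\le\kappa$. Then $\mathcal H$ contains a $(K,G,w)$-array with $K\ge\beta p/(8\kappa)$ and $G\ge g/4$.*

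*Proof.* For each $x\in A$, measurably select $\lceil g/2\rceil$ such cells $I_i(x)$, no two adjacent. Let $K_0=\lceil\beta p/(4\kappa)\rceil$. Independently for each $k\le K_0$, draw $x_k$ from the law of $X$ given $X\in A$. Then draw each $h_{k,i}$ from the law of $h$ given $X=x_k$ and $Y\in I_i(x_k)$.

Almost surely $h_{k,i}\in\mathcal H$ and $h_{k,i}(x_k)\in I_i(x_k)$. The selected cells are disjoint and each has conditional probability at least $p$. So for every Borel set $\mathcal B$ of functions,
$$\sum_iP(h_{k,i}\in\mathcal B)\le\frac{P(h\in\mathcal B)}{\beta p}.$$

Call $(k,i)$ *spoiled* if $h_{k',i'}(x_k)\in I_i(x_k)^*$ for some $k'\ne k$ and some $i'$. Conditionally on $x_k$, this has probability at most $(K_0-1)\kappa/(\beta p)\le1/4$. So in some outcome at most a quarter of the pairs are spoiled. In that outcome, at least half of the indices $k$ have at least half of their pairs unspoiled.

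Keep these indices, with $\lceil g/4\rceil$ unspoiled pairs for each. Separation across indices holds because the pairs are unspoiled. Separation within an index holds because the cells are not adjacent. ∎

**Placing the Latent States.** For $v\in[0,1]^d$, let $\mu_v$ be the uniform law on its coordinates. Write $\Phi=\Phi_{\mathcal H}(\eta)$.

**Proposition A.4.** *Fix a model in $\mathscr M(\mathcal H)$. Let $d\ge C\log^4(1/\epsilon)(1/\eta+\Phi/\epsilon)$ for a large absolute constant $C$. Then there is a measurable $v:\mathbb X\to[0,1]^d$ such that*
$$\sup_xW_1(\mu_{v(x)},\nu_x)\le\frac{5\eta}8,\qquad\mathbb E\min_j|Y-v_j(X)|\le\frac\epsilon2. \tag{3}$$

*Proof.* Use the cells of widths $1,\frac12,\frac14,\dots$, down to the first width that is at most $\epsilon/8$. There are $S\asymp\log(1/\epsilon)$ levels. Put $b=d\eta/(8S)\ge1$ and
$$m_I=m_I(x)=1+\big\lfloor b\,\pi_x(I)/|I|\big\rfloor .$$
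Call $I$ *supplied* at $x$ if $\nu_x(I^*)\ge3Sm_I/d$. The cell $[0,1]$ is supplied, since $3S\cdot2b/d\le1$.

*Interventional error.* For each supplied cell $I$, remove from $\nu_x$ the multiple of $\nu_x|_{I^*}$ that has mass $m_I/d$. The multiplier is at most $1/(3S)$. Each point lies in at most three sets $I^*$ per level, so the remaining measure is nonnegative.

Move the piece removed for $I$ to the midpoints of $m_I$ equal subintervals of $I$, with mass $1/d$ at each. The total cost is at most
$$\frac2d\sum_Im_I|I|\le\frac{2S(1+b)}d\le\frac\eta2 .$$
The remaining mass is a multiple of $1/d$. Cut it into consecutive blocks of mass $1/d$ and collapse each block to its mean. This costs at most $1/d\le\eta/8$. The resulting $d$ atoms define $v(x)$ and satisfy the first bound in (3).

*Observational error.* If all cells containing $y$ are supplied, then $y$ is within $\epsilon/8$ of an atom. Otherwise let $I$ be the largest unsupplied cell containing $y$, and let $I^+$ be its parent. Then $m_I\le1+2m_{I^+}\le3m_{I^+}$. Since $I^+$ is supplied, $y$ is within $|I|/m_{I^+}\le3|I|/m_I$ of an atom. Thus
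$$\mathbb E\min_j|Y-v_j(X)|\le\frac\epsilon8+3\,\mathbb E\sum_{I\text{ unsupplied at }X}\frac{\pi_X(I)\,|I|}{m_I(X)}. \tag{4}$$

Cells with $\pi_X(I)<\epsilon/(24S)$ contribute at most $\epsilon/8$ to (4). Group the other terms by three powers of two, $(w,p,g)$:

- the cell has width $w$;
- its probability $\pi_x(I)$ lies in $[p,2p)$;
- the number of such unsupplied cells at $x$ lies in $[g,2g)$.

There are $O(S^3)$ groups. Fix one that occurs on a set of treatments of probability $\beta>0$. Put $m=1+bp/w$ and $\kappa=6Sm/d$. Cells in the group have $m/2\le m_I\le2m$, and hence $\nu_x(I^*)\le\kappa$. The group contributes at most
$$\frac{24\beta gpw}m=\frac{144S}d\cdot\frac{\beta gpw}\kappa \tag{5}$$
to (4).

Since $\kappa\ge6Sbp/(wd)=3\eta p/(4w)$, we have $\eta\le2\kappa w/(\beta p)$. Proposition A.3 therefore gives
$$\Phi\ge\frac{gw^2/4}{\eta+8\kappa w/(\beta p)}\ge\frac{\beta gpw}{40\kappa}.$$
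So (5) is $O(S\Phi/d)$. All groups together contribute $O(S^4\Phi/d)$, which is at most $\epsilon/4$ when $C$ is large. ∎

**Constructing the Generative Model.** The atoms need not be continuous in $x$. They may also be used by the observations at rates different from their weights. The next proposition repairs both defects.

**Proposition A.5.** *If $d\ge8/\eta$ and $v$ satisfies (3), then some noise-free CGM with $2d$ states has observational error at most $\epsilon$ and interventional error at most $\eta$.*

*Proof.* Sort the coordinates of $v$. By Lusin's theorem, $v$ is continuous on a compact set $Z$ with $P(X\notin Z)\le\epsilon/4$. Extend $v|_Z$ by Tietze's theorem and sort again, obtaining a continuous $\tilde v:\mathbb X\to[0,1]^d$. The set $O=\{x:W_1(\mu_{\tilde v(x)},\nu_x)<3\eta/4\}$ is open and contains $Z$.

Take a continuous $\psi:\mathbb X\to[0,1]$ that equals $1$ on $Z$ and $0$ outside $O$. Set $\bar v=\psi\tilde v+(1-\psi)q$, with $q$ from (1). On sorted vectors, $W_1(\mu_v,\nu_x)$ is an $L_1$ distance between quantile functions, so it is convex in $v$. Hence $\bar v$ is continuous and sorted, and
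$$\sup_xW_1(\mu_{\bar v(x)},\nu_x)\le\frac{3\eta}4,\qquad\mathbb E\min_j|Y-\bar v_j(X)|\le\frac{3\epsilon}4 .$$

We now rotate the labels as $x$ varies. Let $V_x$ be the piecewise linear function of period $2d$ whose values at $1,\dots,2d$ are
$$\bar v_1(x),\dots,\bar v_d(x),\bar v_d(x),\dots,\bar v_1(x).$$
Its variation over one period is at most $2$. So for every real $t$, the uniform law on $V_x(1+t),\dots,V_x(2d+t)$ is within $1/d$ of $\mu_{\bar v(x)}$.

Let $\varsigma(t)$ be the continuous function that equals $\lfloor t\rfloor$ when $t-\lfloor t\rfloor\le1-\epsilon/8$ and is linear on the remaining intervals. Let $x^{(1)}$ be the first coordinate of $x$, and let $J$ index a coordinate of $\bar v(X)$ nearest to $Y$. For large $R$, define
$$g_u(x)=V_x\big(u+\varsigma(Rx^{(1)})\big),\qquad\widehat U=J-\lfloor RX^{(1)}\rfloor\pmod{2d},\qquad\widehat X=X .$$
These functions and the joint law of $(\widehat U,\widehat X)$ specify a CGM.

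Fejér's lemma states that, for integrable $f$ and bounded measurable periodic $\phi$, the integral $\int f(t)\phi(Rt)\,dt$ tends to $\int f$ times the mean of $\phi$. Apply it to the density of $X^{(1)}$ on each event $\{J=j\}$. As $R\to\infty$, each $p_u$ tends to $1/(2d)$, and the probability that $\varsigma(RX^{(1)})\ne\lfloor RX^{(1)}\rfloor$ tends to $\epsilon/8$.

Fix $R$ so that the latter probability is at most $\epsilon/4$ and $\sum_u|p_u-1/(2d)|\le\eta/8$. Outside the exceptional event, $\widehat Y=\bar v_J(X)$. The observational error is therefore at most $\epsilon$. The interventional error is at most $3\eta/4+1/d+\eta/8\le\eta$. ∎

*Proof of Theorem 3.2.* The upper bound follows from Propositions A.4 and A.5.

For the lower bound, first take $\Delta=128\eta/\omega_0$ and $h=T\omega$, with $T$ uniform on $\Delta\mathbb Z\cap[0,1]$ and $X$ uniform on $\mathbb X$. Fix a treatment $x$ and couple $\nu_x$ optimally with $\widehat\nu_x$. By Proposition A.1 with $\eta$ in place of $\epsilon$, the outcome $Y_x$ lies within $3\Delta$ of some $g_u(x)$ with probability at least $1/4$. Each atom of $\nu_x$ has mass at most $\Delta$, so $7d\Delta/\omega_0\ge1/4$. Thus $d\gtrsim\omega_0^2/\eta$.

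Now take any array. If $128\epsilon/\omega_0\le w/64$, Proposition A.2 applies, with $\bar\eta\le\eta$. Otherwise
$$\frac{Gw^2}{\epsilon(\eta+w/K)}\le\frac{2w}{\epsilon\eta}\lesssim\frac1{\omega_0\eta},$$
and the first bound covers this case. Taking the supremum over arrays completes the proof. ∎

**Constructing Smooth Arrays.** The affine part of the next proof is a variant of Pohoata's (2026) construction. Tangents to parabolas come from Hunter et al. (2026). Positivity on a number field and separation through the field norm come from Pohoata. We replace his trace by a coefficient functional, work in dimension $n$, and glue rescaled copies together to treat Hölder classes.

**Proposition A.6.** *Fix an integer $D\ge2$. Let $\varrho=n/2$ for $\mathcal A_n$ and $\mathcal R_n$, and let $\varrho=n(s+1)/(2s)$ for $\mathcal H^s_n$. For every large integer $M$, the class contains a $(K,G,w)$-array with*
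$$K\asymp w^{-\varrho},\qquad Gw\gtrsim w^{1/D},$$
*where $w$ is comparable to a fixed negative power of $M$. The constants may depend on $D$.*

*Proof.* Let $\theta=2^{1/D}$, which has degree $D$. For $\zeta=\sum_{j=0}^{D-1}\zeta_j\theta^j\in\mathbb Z[\theta]$, put $\|\zeta\|=\max_j|\zeta_j|$ and $L(\zeta)=\zeta_{D-1}$. If $\zeta\ne0$, its field norm is a nonzero integer. Each conjugate has modulus at most $2D\|\zeta\|$, so
$$|\zeta|\ge(2D\|\zeta\|)^{1-D}. \tag{6}$$

For $a=(a_{ij})\in\{1,\dots,M\}^{n\times D}$, with $0\le j<D$, define vectors $\xi(a)$ and $\xi^*(a)$ by
$$\xi_i(a)=\sum_ja_{ij}\theta^j,\qquad\xi^*_i(a)=\sum_ja_{ij}\theta^{D-1-j}.$$
Among $\theta^0,\dots,\theta^{2D-2}$, only $\theta^{D-1}$ has a nonzero image under $L$. Hence $L(\xi^*(a)\cdot\xi(a'))=\langle a,a'\rangle$.

*Affine functions.* Let $\Gamma$ be the set of $e\in\mathbb Z[\theta]$ with $L(e)=0$ and all other coefficients in $\{1,\dots,M^2\}$. Let $H=C_0M^2$ for a large integer $C_0=C_0(n,D)$. For $e\in\Gamma$, define
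$$x_a=\tfrac13\mathbf 1+\frac{\xi(a)}{6DM}\in[\tfrac13,\tfrac23]^n,\qquad A_{a,e}(x)=\frac{12DM\,\xi^*(a)\cdot(x-\frac13\mathbf 1)-|a|^2\theta^{D-1}+e}H .$$

For large $C_0$, we have $|A_{a,e}|\le1/8$ on $\mathbb X$ and $\|\nabla A_{a,e}\|_1\le1/8$. Moreover, every $HA_{a,e}(x_{a'})$ lies in $\mathbb Z[\theta]$ and has coefficients at most $H/2$ in absolute value. Differences of the values $A_{a,e}(x_{a'})$ therefore lie in
$$F=\{\zeta/H:\|\zeta\|\le H\}+\mathbb Z .$$
Two points of $F$ at distance at most $1$ differ by some $\zeta/H$ with $\|\zeta\|\le(4D+3)H$. By (6), the set $F$ is $\delta$-separated for some $\delta\asymp M^{-2D}$.

Next,
$$L\big(HA_{a,e}(x_a)-HA_{a',e'}(x_a)\big)=|a|^2-2\langle a,a'\rangle+|a'|^2=|a-a'|^2. \tag{7}$$
So $A_{a,e}(x_a)=A_{a',e'}(x_a)$ forces $a=a'$, and then $e=e'$. In every other case the difference is a nonzero element of $F$, and has modulus at least $\delta$.

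The treatments $x_a$ and functions $\frac12+A_{a,e}$ thus form an array in $\mathcal A_n$ with
$$K=M^{nD},\qquad G=M^{2D-2},\qquad w=\delta .$$
These parameters satisfy the claim.

*Radial basis functions.* Let $\omega(x)=\exp(-|x|^2/2\lambda^2)$. The functions $\omega$ and $x^{(i)}\omega/\lambda$ are orthonormal in the kernel space (Steinwart et al., 2006). Multiplying the affine array by a small constant times $\omega$ places it in $\mathcal R_n$. This changes $w$ only by a constant factor.

*Hölder functions.* Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that is supported in $(0,1)^n$ and equals $1$ on $[\frac13,\frac23]^n$. Let $J=\lfloor(c_0/\delta)^{1/(s-1)}\rfloor$ for a small constant $c_0$. Use the treatments $(z+x_a)/J$, for $z\in\{0,\dots,J-1\}^n$.

To the treatment $(z,a)$, attach one function for each $e\in\Gamma$ and each integer $l\in[J/3,2J/3]$:
$$h_{z,a,e,l}(x)=\frac1J\Big(l+A_{a,e}(Jx-z)+\sum_{z'\ne z}t_{z'}\,\chi(Jx-z')\Big).$$
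Here $|t_{z'}|\le\delta/2$ is chosen so that $\nabla A_{a,e}\cdot(z'-z)+t_{z'}$ is at distance at least $\delta/2$ from $F$. This is possible because $F$ is $\delta$-separated.

At the treatment $(z',a')$, the difference $J(h_{z,a,e,l}-h_{z',a',e',l'})$ equals
$$\big[l-l'+A_{a,e}(x_{a'})-A_{a',e'}(x_{a'})\big]+\big[\nabla A_{a,e}\cdot(z'-z)+t_{z'}\big],$$
where the second bracket is absent if $z=z'$. The first bracket lies in $F=-F$. If $z\ne z'$, the sum has modulus at least $\delta/2$ by the choice of $t_{z'}$. If $z=z'$, then (7) and $|A_{a,e}|\le1/8$ show that the first bracket is nonzero unless all indices agree. The separation is therefore at least $w=\delta/(2J)$.

Since $|A_{a,e}(Jx-z)|\le J/4$, these functions take values in $[0,1]$. The affine part has first derivatives at most $1/8$ in absolute value. The bumps have disjoint supports, so their contribution to derivatives of order $j$ is $O(\delta J^{j-1})$. Interpolating between orders $r$ and $r+1$ bounds the Hölder constant by $O(\delta J^{s-1})=O(c_0)$. Thus the functions lie in $\mathcal H^s_n$ when $c_0$ is small.

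Finally, $w\asymp\delta^{s/(s-1)}$, so $J\asymp w^{-1/s}$ and $M^D\asymp w^{-(s-1)/(2s)}$. Hence
$$K=(JM^D)^n\asymp w^{-\varrho},\qquad Gw\asymp M^{-2}\gtrsim w^{1/D}.$$
This proves the claim. ∎

*Proof of Theorem 4.1.* A single function is a $(1,1,1)$-array, so $\Phi_{\mathcal H}\ge1/2$ and we may assume that $\eta$ is small. Choose $M$ in Proposition A.6 so that $w/K\asymp\eta$. Then $w\asymp\eta^{1/(1+\varrho)}$, and
$$\Phi_{\mathcal H}(\eta)\gtrsim\frac{w^{1+1/D}}\eta\gtrsim\eta^{-\varrho/(1+\varrho)+1/D}.$$
In each case $\varrho/(1+\varrho)=\gamma$. Take $D>1/\tau$. ∎

**Bounding Smooth Arrays.** We use the following equivalent form of Cohen et al. (2025, Theorem 1.1).

> Let $\tau>0$ and $0<\rho\le1$. Take $m$ points in $[0,1]^2$, with a line through each. If every point is at distance at least $\rho$ from all the other lines, then $m\le C_\tau\rho^{-3/2-\tau}$.

*Proof of Theorem 4.2.* Suppose every array satisfies $KG\lesssim w^{-\alpha}$ for some $\alpha>1$. Then
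$$\Phi_{\mathcal H}(\eta)\le\sup\min\{Gw^2/\eta,\ KGw\}\lesssim\sup_w\min\{w/\eta,\ w^{1-\alpha}\}=\eta^{-(1-1/\alpha)}. \tag{8}$$

An array in $\mathcal A_1$ gives $KG$ points $(x_k,h_{k,i}(x_k))$, each on its own line of slope at most $1$ in absolute value. Every point is at distance at least $w/\sqrt2$ from the other lines. So any $\alpha>3/2$ is admissible in (8), which gives the exponent $1/3$.

Now take an array in $\mathcal H^s_1$ with $1<s\le2$. Cover the unit square by $O(\ell^{-2})$ squares of side $\ell=(w/2)^{1/s}$. For the points in one square, replace each function by its tangent line at its own treatment. Over that square's treatment interval, this changes values by at most $\ell^s=w/2$.

Each point is then at distance at least $w/(2\sqrt2)$ from the other tangent lines of its square. After rescaling, the cited theorem allows $O((\ell/w)^{3/2+\tau})$ points per square. Therefore
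$$KG\lesssim w^{-(3s+1)/(2s)-\tau},$$
and (8) gives the exponent $(s+1)/(3s+1)$.

Functions in $\mathcal R_1$, or in $\mathcal H^s_1$ with $s>2$, have uniformly bounded first and second derivatives. A constant multiple of either class lies in $\mathcal H^2_1$, so the exponent $3/7$ applies. ∎

**Remark A.7 (Averaged Interventions).** Take the affine array above with $n=1$. By (6), its treatments are at distance $\gtrsim M^{-D}\gg w$ from one another. In Proposition A.2 we may therefore let $B_k$ be the interval of radius $w/8$ around $x_k$. The density of $X$ is then at most $4/(Kw)$.

Suppose the observational error and $\int W_1(\nu_x,\widehat\nu_x)\,dx$ are both at most $\epsilon=w^2$. Then $\bar\eta\le4w/K$, and Proposition A.2 gives
$$d\gtrsim KG/w\asymp\epsilon^{-5/4+1/(2D)}.$$
Since $D$ is arbitrary, this proves the last claim of Section 4.2.
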